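# The cost of removing non-optimal support points in $D$-optimum design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Harman and Pronzato (2007) removes points that cannot support a $D$-optimum design $\xi^*$. Its threshold is the best one that depends only on the dimension $m$ and on the maximum of the variance function. We study what arbitrary removal procedures can achieve. Suppose that the design space is a list of polynomially many points of $\mathbb R^m$, read in a fixed order with a workspace of polynomial size. For fixed $\theta\in(0,1)$, an expected $O(\sqrt m)$ scans suffice to remove every point with $d(\xi^*,x)\le(1-\theta)m$ while keeping all support points. Conversely, on worst-case lists of sufficiently large polynomial length, every procedure needs $\Omega(\sqrt{m/\log m})$ scans. With unrestricted access to the points, safely removing even those with $d(\xi^*,x)\le m^\gamma$, for any fixed $\gamma\in(0,1)$, is P-hard under polylogarithmic-space reductions.

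## 1 Introduction

Let $\mathcal X$ be a list of $N$ points spanning $\mathbb R^m$, $m\ge2$. A design is a probability measure $\xi$ on $\mathcal X$. Its information matrix and, when this matrix is nonsingular, its variance function are

$$
M(\xi)=\int xx^\top\,\xi(dx),\qquad d(\xi,x)=x^\top M^{-1}(\xi)\,x .
$$

A $D$-optimum design $\xi^*$ maximizes $\det M(\xi)$. All such designs have the same matrix $M_*$, and Kiefer and Wolfowitz (1960) characterized them as follows.

**Theorem 1.** *A nonsingular design $\xi^*$ is $D$-optimum if and only if $d(\xi^*,x)\le m$ on $\mathcal X$. In that case $d(\xi^*,x)=m$ at its support points.*

We say that a positive definite matrix $H$ *covers* a set if $x^\top Hx\le1$ on that set. The inequality $\log\det G\le\operatorname{trace}G-m$ gives, for every positive definite $H$,

$$
\log\det(mM_*)+\log\det H\le m\int(x^\top Hx-1)\,\xi^*(dx). \tag{1}
$$

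Thus $H_*(\mathcal X)=(mM_*)^{-1}$ is the unique covering matrix of largest determinant, see Titterington (1975). If $H_*(\mathcal X)$ covers a new point, adding that point does not change $H_*$. Otherwise the new point supports every optimum design on the enlarged space.

Improving on Pronzato (2003), Harman and Pronzato (2007) showed that $x$ can be removed from $\mathcal X$ when

$$
d(\xi,x)<m\left[1+\frac\epsilon2-\frac{\sqrt{\epsilon(4+\epsilon-4/m)}}2\right],\qquad \epsilon=\max_{y\in\mathcal X}d(\xi,y)-m, \tag{2}
$$

and that no larger function of $m$ and $\epsilon$ is valid. This threshold is of order $m$ only when $\epsilon=O(1)$, which forces the efficiency of $\xi$ to be $1-O(1/m)$. In high dimension the test therefore becomes strong only late in the optimization. One may ask whether a procedure that uses other information could remove points much earlier.

For $b<m$, we say that a procedure *succeeds at level $b$* if the points it keeps support a $D$-optimum design on $\mathcal X$, and it removes every point with $d(\xi^*,x)\le b$. We count its *scans*, each of which reads the list once in the given order. The procedure has a bounded workspace. It may also attach to each point a record of unlimited size, such as a weight or a removal flag, which is accessible only while that point is being read. An iteration of the multiplicative algorithm, with or without (2), takes a bounded number of scans.

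Cohen et al. (2019) showed that averaged multiplicative iterates reach $\epsilon\le\delta$, for $\delta\le m$, after $O(m\log N/\delta)$ iterations. Any fixed efficiency below one is therefore attained in $O(\log N)$ scans, whereas the resulting bound for (2) at level $m/2$ is $O(m\log N)$. Woodruff and Yasuda (2025, Question 3.4) ask how many scans the approximation of the covering ellipsoid requires. Li et al. (2026), working with a leverage-score oracle, leave the cost of identifying the support, and lower bounds, as open problems.

Section 2 gives a procedure that needs $O(\sqrt m)$ scans when $N$ is polynomial in $m$. Section 3 contains the main result: no procedure with a polynomial workspace improves on this by more than a factor of order $\sqrt{\log m}$. Section 4 treats parallel computation with unrestricted access to the points.

## 2 A removal procedure with few scans

Fix $\theta\in(0,1)$ and put $\varphi(s)=s-1+e^{-s}$. This function is convex, $\varphi(0)=0$, and $\varphi(s)\ge s^2/3$ for $|s|\le1$.

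Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $M^{-1}(\xi)M_*$. As in Harman and Pronzato (2007), Theorem 1 gives $\sum\lambda_i^{-1}\le m$. We combine this with the determinant, as Harman and Rosa (2025) do for exact designs:

$$
\sum_i\varphi(\log\lambda_i)\le\log\det M_*-\log\det M(\xi). \tag{3}
$$

If the right-hand side is at most $\theta^2/12$, then $|\log\lambda_i|\le\theta/2$ for all $i$. Hence $d(\xi,x)$ and $d(\xi^*,x)$ differ by a factor of at most $e^{\theta/2}$, and the rule

$$
\text{remove }x\text{ when }d(\xi,x)<me^{-\theta/2} \tag{4}
$$

keeps every support point and succeeds at level $(1-\theta)m$. It remains to find such a design in few scans.

For weights $v\ge0$ on a spanning set $S\subset\mathcal X$, define

$$
\Psi(v)=\log\det\sum_x v_xxx^\top+m-\sum_xv_x,\qquad F(S)=\max_v\Psi(v).
$$

Among the multiples of a design $\xi$, the function $\Psi$ is largest at $m\xi$, where it equals $\log\det(mM(\xi))$. Therefore $F(S)=-\log\det H_*(S)$. We call $F(\mathcal X)-F(S)$ the *gap* of $S$.

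To *solve on $S$ with tolerance $\zeta$* means to find a design $\xi$ on $S$ with $\max_Sd(\xi,\cdot)\le m+\zeta$ and at most $m^2$ support points. By Khachiyan (1996) and Carathéodory's theorem, this takes a number of arithmetic operations polynomial in $|S|$, $m$ and $1/\zeta$. It needs no scan when $S$ is in the workspace. With $A=(m+\zeta)M(\xi)$, the matrix $A^{-1}$ covers $S$, so that

$$
F(S)\le\log\det A,\qquad \Psi\big((m+\zeta)\xi\big)=\log\det A-\zeta. \tag{5}
$$

*The initial set.* One scan computes $A_0=\sum_{\mathcal X}xx^\top$. A second scan starts from $B=A_0/(2N)$. Whenever $x^\top B^{-1}x>1$, it selects $x$ and adds $xx^\top$ to $B$. Each selection at least doubles $\det B$, so the selected set $S$ has at most $m\log_2(2N+1)$ points.

At the end, $xx^\top\preceq B$ for every $x$. Summing over $\mathcal X$ gives $\sum_Sxx^\top\succeq A_0/(2N)\succeq M_*/(2N)$. The uniform design on $S$ then shows that the gap of $S$ is at most $m\log(2N^2)$.

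*Halving the gap.* We combine two known devices. One is the reweighted sampling of Clarkson (1995), analysed by averaging over an optimal solution as in Assadi (2024). The other is the step of Fedorov (1972), applied during a scan as in the streaming ellipsoid algorithms of Woodruff and Yasuda (2022) and Makarychev et al. (2022).

Suppose that $S_0$ has gap at most $g$. Set

$$
\Lambda=\frac{\log(2N^2)}{\log m},\qquad \tau=\min\left\{1,\sqrt{\frac g{m\Lambda}}\right\},\qquad T=\left\lceil\frac{24}\tau\right\rceil,\qquad \zeta=\frac g{4T}.
$$

Give each point a counter $\nu(x)=0$, and do the following for $t=1,\dots,T$.

1. Draw $\lceil C_0m^3T\log(mT)\rceil$ independent points with probabilities proportional to $m^{\nu(x)}$, where $C_0$ is an absolute constant.
2. Solve with tolerance $\zeta$ on the union of $S_{t-1}$ and the sample. Let $\xi_t$ be the resulting design and $A_t$ its matrix in (5).
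3. Put $B=A_t$ and scan $\mathcal X$. Increase $\nu(x)$ by one if $x^\top A_t^{-1}x>1$. If $s=\log(x^\top B^{-1}x)>\tau$, select $x$ and add $(1-e^{-s})xx^\top$ to $B$.
4. Let $S_t$ consist of the support of $\xi_t$ and the selected points.

A selection increases $\log\det B$ by $s$ and reduces $x^\top B^{-1}x$ to $1$. It increases $\Psi$ by $\varphi(s)\ge\tau s/3$. Let $\Gamma_t$ be the total increase of $\Psi$ in step 3, and write

$$
a_t=\log\det A_t,\qquad V_t=\{x:x^\top A_t^{-1}x>1\}.
$$

The matrix $B$ only increases during the scan. At its end, therefore, $x^\top B^{-1}x\le e^\tau\le1+2\tau$ on $V_t$, and $x^\top B^{-1}x\le1$ elsewhere. Moreover $\log\det B\le a_t+3\Gamma_t/\tau$. Taking $H=B^{-1}$ in (1), we get

$$
F(\mathcal X)\le a_t+\frac{3\Gamma_t}\tau+2\tau m\,\xi^*(V_t). \tag{6}
$$

By (5), $F(S_{t-1})\le a_t$ and $F(S_t)\ge a_t-\zeta+\Gamma_t$. It follows that

$$
\sum_t\Gamma_t\le g+T\zeta=\frac{5g}4,\qquad a_t\le F(S_T)+\frac g4 .
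$$

Suppose that no counter exceeds $\Lambda$. Then $\sum_t\xi^*(V_t)\le\Lambda$. Since $\tau m\Lambda\le g/\tau$, averaging (6) over $t$ yields

$$
F(\mathcal X)-F(S_T)\le\frac g4+\frac1{\tau T}\left(\frac{15g}4+2g\right)\le\frac g2 .
$$

If a counter does exceed $\Lambda$, we reset the counters and start again from $S_0$.

A restart has probability at most $1/2$, by the following theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a family of VC-dimension $D$, a sample of size $O(\alpha^{-1}[D\log(1/\alpha)+\log(1/\beta)])$ meets every member of probability greater than $\alpha$, except with probability $\beta$.

The sets $\{x:x^\top Hx>1\}$ are half-spaces in the variables $x_ix_j$, so $D\le m^2$. Take $\alpha=1/(mT)$ and $\beta=1/(2T)$. No sampled point belongs to $V_t$. With probability at least $1/2$, every round therefore multiplies $\sum_xm^{\nu(x)}$ by at most $1+1/T$. This sum then stays below $eN\le2N^2=m^\Lambda$, as required.

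We halve $g$ until $g\le\theta^2/24$, and solve once more with tolerance $\theta^2/24$. By (5), the right-hand side of (3) is then at most $\theta^2/12$, and a last scan applies (4).

Each round takes two scans and selects at most $4g/\tau^2=O(m\log N)$ points. Only $O(\log m)$ halvings have $\tau=1$, and after them $1/\tau$ increases geometrically up to $O(\sqrt{m\Lambda}/\theta)$. We have proved the following result.

**Theorem 2.** *For every $\theta\in(0,1)$, the procedure above keeps the support of every $D$-optimum design and removes every point with $d(\xi^*,x)\le(1-\theta)m$. Its expected number of scans is*

$$
O\left(\frac1\theta\sqrt{\frac{m\log N}{\log m}}\right).
$$

*In real arithmetic, a scan takes $O(m^2)$ operations per point. The workspace and the additional work per scan are polynomial in $m$, $\log N$ and $1/\theta$.*

In particular, if all non-support points satisfy $d(\xi^*,x)\le(1-\theta)m$, the support is identified exactly, with no dependence on any other condition number.

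## 3 A lower bound for arbitrary removal procedures

The next theorem puts no restriction on the form of the test, or on the computation performed within the workspace.

**Theorem 3.** *For every $C\ge1$ there exist $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $m^{1/C}\le b<m$. Suppose that a randomized procedure has a workspace of $m^C$ bits, makes at most $k$ scans, and succeeds at level $b$ with probability at least $3/4$ on every spanning list of at most $m^{C+4}$ points of $\mathbb R^m$. Then*

$$
k\ge c\sqrt{b/\log m}.
$$

We describe design spaces through the inequalities that they impose on covering matrices. To an inequality

$$
\sum_{j=1}^s p_j^\top Hp_j\le a \tag{7}
$$

we associate the points $a^{-1/2}\sum_j\sigma_jp_j$. Here $\sigma$ runs over the rows of a Sylvester–Hadamard matrix of order between $s$ and $2s$, restricted to its first $s$ columns. This is a smaller version of the sign construction in the tightness proof of Harman and Pronzato (2007).

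Averaging over $\sigma$ shows that a matrix covering these points satisfies (7). Conversely, (7) implies that $H$ covers them if the $p_j$ are *$H$-orthogonal*, that is, if $p_i^\top Hp_j=0$ for $i\ne j$.

Consider a finite spanning set $\mathcal Z\subset\mathbb R^p$, with a distinguished coordinate $0$, that contains the unit vectors $e_j$ for all $j\ne0$. Call $\mathcal Z$ *blocked* if $H_*(\mathcal Z)_{00}\le1/2$. Call it *free* if some covering matrix has $H_{00}=2$ and $\det H\ge3/2$.

**Lemma 1.** *The set $\mathcal Z$ is blocked if $\operatorname{diag}(1/14,1,\dots,1)$ covers it and every covering matrix satisfies*

$$
14H_{00}\le3+2\sum_{j\ne0}(1-H_{jj}). \tag{8}
$$

*Proof.* Take $H=H_*(\mathcal Z)$, put $h=14H_{00}$, and let $\Delta$ be the sum in (8). Optimality and Hadamard's inequality give

$$
-\log14\le\log\det H\le\log H_{00}-\Delta .
$$

Hence $\log h\ge\Delta\ge(h-3)/2$, which implies $h<7$. ∎

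We now turn the difference between the two cases into a large difference in the variance of one point. Let $K\ge11$ and $m\ge Kp+1$. Place $K$ copies of $\mathcal Z$ on disjoint sets of coordinates of $\mathbb R^m$, with distinguished coordinates $0_1,\dots,0_K$. Choose another coordinate $\star$, add the unit vectors of all the remaining coordinates, and add the points associated with

$$
\frac1K\sum_{j=1}^KH_{0_j0_j}+H_{\star\star}\le1. \tag{9}
$$

Denote this set by $\mathcal X'$, and put $x_0=2e_\star$ and $\mathcal X=\mathcal X'\cup\{x_0\}$.

**Lemma 2.** *If $\mathcal Z$ is blocked, then $x_0^\top H_*(\mathcal X')x_0\ge2$, so $x_0$ supports every $D$-optimum design on $\mathcal X$. If $\mathcal Z$ is free, then $x_0^\top H_*(\mathcal X')x_0\le10/K$, so $d(\xi^*,x_0)\le10m/K$.*

*Proof.* Let $\Phi(h)$ be the largest value of $\log\det H$ over matrices that cover $\mathcal Z$ and have $H_{00}\le h$. This function is concave and nondecreasing. By Fischer's determinant inequality and (9), a matrix that covers $\mathcal X'$ and has $H_{\star\star}=h$ satisfies

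$$
\log\det H\le K\Phi(1-h)+\log h .
$$

For each $h\in(0,1)$, a block diagonal covering matrix attains equality. Thus $h_*=H_*(\mathcal X')_{\star\star}$ maximizes the right-hand side.

If $\mathcal Z$ is blocked, $\Phi$ is constant on $[1/2,\infty)$, and so $h_*\ge1/2$. If $\mathcal Z$ is free, $\Phi(2)\ge\log(3/2)>2/5$, while $\Phi(1)\le0$ by Hadamard's inequality. All slopes of $\Phi$ on $(0,1]$ then exceed $2/5$, and so $h_*\le5/(2K)$. ∎

It remains to make the two cases hard to distinguish. We use a communication problem, as is usual for lower bounds on scans; see Assadi et al. (2019) for linear programming.

In *pointer chasing* (Nisan and Wigderson, 1993), Alice and Bob hold maps $f_A$ and $f_B$ from $\{1,\dots,n\}$ to itself. Write $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$, and put $u_0=1$, $u_t=f_t(u_{t-1})$. The players must find the parity of $u_L$. If Alice speaks first and at most $L-1$ messages are sent, every randomized protocol with error at most $1/3$ exchanges $\Omega(n/L)$ bits, even with shared randomness (Mao et al., 2025, Theorem 1.2 and Corollary 1.3).

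The construction below encodes the pointers in off-diagonal entries of $H$. This lets different steps share coordinates, so that almost $\sqrt p$ steps fit into dimension $p$.

*Proof of Theorem 3.* Throughout, $m$ is large in terms of $C$. Put $K=\lceil10m/b\rceil$ and $\kappa=\lceil2\log_2m\rceil$. Let $q$ be the largest power of two with $66\kappa q^2\le b$, and let $\ell$ be the least integer with $q^\ell\ge m^{C+2}$. Then $\ell\ge2$, and $\ell$ is bounded in terms of $C$. Set

$$
n=q^\ell,\qquad L=\lfloor q/(800\ell)\rfloor,\qquad r=\kappa q,\qquad R=r(1+1/\kappa).
$$

*The design space.* Identify $\{1,\dots,n\}$ with the polynomials of degree less than $\ell$ over $\mathbb F_q$. Let $I$ consist of $\kappa$ copies of $\mathbb F_q$, so that $|I|=r$. Two distinct polynomials agree on a fraction at most $\ell/q$ of $I$. Let $w_0,\dots,w_L$ be independent uniform elements of $\mathbb F_q$, known to both players.

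Besides $0$, there are *row* coordinates $(t,i)$ and *column* coordinates $(\pi,i,y)$, where $0\le t\le L$, $i\in I$, $\pi\in\{0,1\}$ and $y\in\mathbb F_q$. The dimension is

$$
p=1+(L+1)r+2rq\le3\kappa q^2\le b/22 .
$$

Since $11\le K\le11m/b$, we have $Kp\le m/2$. Define

$$
p^\pm_{t,u,i}=e_{(t,i)}\pm\kappa^{-1/2}e_{(t\bmod2,\;i,\;u(i)+w_t)},\qquad Q_t^\pm(u)=\sum_{i\in I}(p^\pm_{t,u,i})^\top Hp^\pm_{t,u,i}.
$$

Let $\mathcal Z$ consist of the $e_j$, $j\ne0$, and of the points associated with

$$
\begin{aligned}
14H_{00}+Q_0^-(u_0)&\le R+1,\\
Q_{t-1}^+(u)+Q_t^-(f_t(u))&\le2R+1/L &&(1\le t\le L,\ 1\le u\le n),\\
Q_L^+(u)&\le R+1 &&(u\text{ odd}).
\end{aligned}\tag{10}
$$

Group the nonzero coordinates into classes by putting the row $(t,i)$ and the columns $(t\bmod2,i,y)$ in the class $(t\bmod 2,i)$. Coordinate $0$ forms a class of its own. The vectors that appear in any one inequality of (10) lie in different classes. They are therefore $H$-orthogonal whenever $H$ is block diagonal for this partition. In particular, $\operatorname{diag}(1/14,1,\dots,1)$ covers $\mathcal Z$.

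*The case where $u_L$ is odd.* Say that step $t$ *uses* the columns that appear in the vectors $p^\pm_{t,u_t,i}$. Different steps use a given column independently, each with probability at most $1/q$. The probability that at least $\kappa$ steps use it is at most $((L+1)/q)^\kappa\le m^{-2}$. Hence, with probability at least $1-1/m$, no column is used more than $\kappa$ times.

Let $H$ cover $\mathcal Z$. Adding the inequalities (10) along $u_0,\dots,u_L$ gives

$$
14H_{00}\le3+\sum_{t=0}^L\left[2R-Q_t^+(u_t)-Q_t^-(u_t)\right].
$$

The off-diagonal entries cancel in this sum. Each row $j$ contributes $2(1-H_{jj})$, and each use of a column $j$ contributes $2(1-H_{jj})/\kappa\ge0$. So (8) holds, and $\mathcal Z$ is blocked, with probability at least $1-1/m$.

*The case where $u_L$ is even.* Let $H$ be symmetric with diagonal $(2,1,\dots,1)$. Put the entry $14\sqrt\kappa/r$ between each row $(t,i)$ and the column $(t\bmod2,i,u_t(i)+w_t)$, and put zero elsewhere. The row–column block $Y$ of $H$ satisfies

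$$
\operatorname{trace}(Y^\top Y)=196(L+1)/q\le1/4 .
$$

Thus $H$ is positive definite and $\det H=2\det(\mathrm{Id}-Y^\top Y)\ge3/2$. It is also block diagonal for the classes, and

$$
Q_t^\pm(u)=R\pm28\alpha_t(u),
$$

where $\alpha_t(u)$ is the fraction of $I$ on which $u$ and $u_t$ agree.

The first left-hand side in (10) equals $R$. The second equals $2R$ when $u=u_{t-1}$, and is otherwise at most $2R+28\ell/q\le2R+1/L$. The third is at most $R+28\ell/q\le R+1$, because an odd $u$ differs from $u_L$. Hence $H$ covers $\mathcal Z$, which is free.

*The simulation.* Form $\mathcal X$ as in Lemma 2. It has at most $4Kr(L+2)n+O(m)\le m^{C+4}$ points. Since $10m/K\le b$, a successful procedure keeps $x_0$ when $\mathcal Z$ is blocked and removes it when $\mathcal Z$ is free.

List first the points that come from $f_A$, and then all the others, including $x_0$. Alice simulates the procedure on the first part and Bob on the second, each keeping the records of their own points. They exchange the workspace $2k-1$ times, after which Bob announces whether $x_0$ was kept. This determines the parity of $u_L$ with error at most $1/4+1/m\le1/3$.

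If $2k\le L-1$, the pointer chasing bound gives $Lm^C=\Omega(n/L)$. This is impossible, since $L^2\le m$ and $n\ge m^{C+2}$. Therefore $k\ge L/2\ge c\sqrt{b/\log m}$. ∎

Theorems 2 and 3 apply to the same model. The matrices in Section 2 are functions of the stored points, so the workspace is determined by those points and by integers used for counting and sampling. In the construction above, each coordinate of a point has a description of $O(\log m)$ bits. For fixed $\theta$ and large $m$, the procedure therefore needs at most $m^5$ bits on such lists. When stopped after four times its expected number of scans, it succeeds with probability at least $3/4$. For $C\ge5$, the worst-case cost of level $(1-\theta)m$ thus lies between the orders $\sqrt{m/\log m}$ and $\sqrt m$.

The proof also shows that $\det H_*(\mathcal Z)$ is at most $1/2$ in one case and at least $3/2$ in the other. Under the same bounds on the workspace and the list, estimating $\log\det M_*$ to within $1/2$ therefore needs $\Omega(\sqrt{m/\log m})$ scans. This gives a lower bound of the kind sought by Woodruff and Yasuda (2025), when accuracy is measured by volume.

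## 4 An obstacle to parallel removal

A design of fixed efficiency can be computed with $O(\log N)$ rounds of linear algebra, each of which parallelizes. The next theorem indicates that removal behaves differently, even when all the points are freely accessible.

**Theorem 4.** *Fix $\gamma\in(0,1)$. Given a spanning list $\mathcal X\subset\mathbb Q^m$ and a point $x_0\in\mathcal X$, it is P-hard, under polylogarithmic-space reductions, to distinguish between the following cases:*

*(i) $x_0$ supports every $D$-optimum design;*

*(ii) $d(\xi^*,x_0)\le m^\gamma$.*

*Consequently, no algorithm in uniform NC always succeeds at level $m^\gamma$, unless every problem in P can be solved in polylogarithmic space.*

The proof uses the degree reduction of Shen (1992). Checking a computation along random curves is an idea from interactive proofs, in particular from the refereed games of Feige and Kilian (1997).

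*Proof.* Evaluating a circuit made of constants and NAND gates is P-complete (see Ladner, 1975). Index its gates by $\{0,1\}^n$. Their values satisfy

$$
P(z)=\alpha(z)-\beta(z)P(g_1(z))P(g_2(z)), \tag{11}
$$

where $g_1,g_2$ give the inputs of a gate. For a NAND gate $\alpha=\beta=1$. For a constant, $\beta=0$ and $\alpha$ is its value. Starting from $P=0$, the gate values are obtained after $2^n$ iterations of (11).

*A sequence of polynomials.* Put $L=2^n(n+1)+1$ and let $q$ be the least prime with $q\ge2+168n^2L$. Extend $\alpha,\beta,g_1,g_2$ multilinearly to $\mathbb F_q^n$. After each iteration of (11), apply successively for $j=1,\dots,n$ the operation

$$
P(z)\ \mapsto\ (1-z_j)P(z|_{z_j=0})+z_jP(z|_{z_j=1}).
$$

These operations preserve the values on $\{0,1\}^n$, do not increase the degree, and together make $P$ multilinear. At the end, replace $P$ by the constant equal to its value at the output gate.

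We obtain polynomials $P_0=0,P_1,\dots,P_L$ of degree at most $3n^2$, where $P_L$ is the output of the circuit. Each step has the form

$$
P_t(z)=G_{t,z}\big(P_{t-1}(z'),P_{t-1}(z'')\big),
$$

where $z'$, $z''$ and $G_{t,z}$ are computable from $t$, $z$ and the circuit in space polynomial in $n$. For $w\in\mathbb F_q^n$, define the curve

$$
c(i)=(1-i)z'+iz''+i(i-1)w .
$$

Then $c(0)=z'$ and $c(1)=z''$. For $i\ne0,1$, the point $c(i)$ is uniform on $\mathbb F_q^n$ when $w$ is.

*The design space.* Put $r=784(L+1)q^n$ and $R=2r$. Besides coordinate $0$, give each triple $\omega=(t,z,a)\in\{0,\dots,L\}\times\mathbb F_q^n\times\mathbb F_q$ its own $r$ pairs of coordinates. Define

$$
Q^\pm(\omega)=\sum(e_j\pm e_{j'})^\top H(e_j\pm e_{j'}),
$$

where the sum is over these pairs $(j,j')$. Call $\omega$ *correct* if $a=P_t(z)$. Let $\mathcal Z\subset\mathbb R^p$ consist of the $e_j$, $j\ne0$, and of the points associated with

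$$
\begin{aligned}
14H_{00}+Q^-(0,z,0)&\le R+1,\\
\frac1{q-2}\sum_{i\ne0,1}Q^+\big(t-1,c(i),u(i)\big)+Q^-\big(t,z,G_{t,z}(u(0),u(1))\big)&\le2R+1/L,\\
Q^+(L,z,1)&\le R+1 .
\end{aligned}\tag{12}
$$

Here $1\le t\le L$, the points $z,w$ range over $\mathbb F_q^n$, and $u$ ranges over all univariate polynomials of degree at most $6n^2$. Repeated terms in an inequality are merged, so that its vectors lie on distinct pairs of coordinates. As before, $\operatorname{diag}(1/14,1,\dots,1)$ covers $\mathcal Z$.

Suppose that the output is $1$. Take $u=P_{t-1}\circ c$, average each inequality over $z$ and $w$, and add the results. For every correct triple, both $Q^+$ and $Q^-$ appear with coefficient $q^{-n}$, and no other triple appears. The off-diagonal entries cancel and (8) follows. Thus $\mathcal Z$ is blocked.

Suppose that the output is $0$. Let $H$ have diagonal $(2,1,\dots,1)$, the entry $14/r$ within each pair of a correct triple, and zero elsewhere. Then

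$$
\det H=2\,(1-196/r^2)^{(L+1)q^nr}\ge3/2 .
$$

Moreover $Q^\pm=R\pm28$ for correct triples and $Q^\pm=R$ for the others, so the first and third inequalities in (12) hold. The second left-hand side equals $2R$ if $u=P_{t-1}\circ c$. Otherwise these two polynomials agree at no more than $6n^2$ points, and it is at most $2R+168n^2/(q-2)\le2R+1/L$. The vectors in each inequality are $H$-orthogonal, so $H$ covers $\mathcal Z$, which is free.

Apply Lemma 2 with $K=p^{\lceil2/\gamma\rceil}$ and $m=Kp+1$. Note that $11m/K\le22p\le m^\gamma$.

*Rational coordinates.* Every matrix covering $\mathcal X'$ has trace at most $m$. Hence $\|y\|^2\le m$ whenever $|x^\top y|\le1$ on $\mathcal X'$, and the convex hull of $\pm\mathcal X'$ contains the ball of radius $m^{-1/2}$. Rounding all coordinates to binary rationals with error at most $m^{-3}$ changes this hull by a factor $1+O(m^{-2})$.

Let $H$ and $\tilde H$ be the optimum covering matrices before and after rounding. Each covers the other set up to a factor $1+O(m^{-2})$. Thus $H^{-1}\tilde H$ and its inverse both have trace at most $m+O(1/m)$. Their eigenvalues satisfy $\sum(\mu_i+\mu_i^{-1}-2)=O(1/m)$, and are therefore $1+o(1)$. For large circuits, Lemma 2 now gives $x_0^\top\tilde Hx_0>1$ when the output is $1$, and $x_0^\top\tilde Hx_0\le11/K$ when it is $0$. These are cases (i) and (ii).

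The instance has size $2^{O(n^3)}$, and each of its bits is computable in space polynomial in $n$, which is polylogarithmic in the size of the circuit. Finally, uniform NC is contained in polylogarithmic space (Borodin, 1977), and polylogarithmic-space computations compose. ∎

Some questions remain open. Theorems 2 and 3 differ by a factor $\sqrt{\log m}$ at level $(1-\theta)m$ with $\theta$ fixed, and they do not determine the cost when $\theta\to0$ or $b=o(m)$. The reduction in Theorem 4 has quasi-polynomial size, so it does not establish hardness under logarithmic-space reductions. Both lower bounds concern worst cases in high dimension. They are compatible with the large savings that Harman and Pronzato (2007) observed for $m=3$.

## References

Assadi, S., 2024. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. Proc. SOSA. arXiv:2307.02968.

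Assadi, S., Karpov, N., Zhang, Q., 2019. Distributed and streaming linear programming in low dimensions. Proc. PODS.

Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K., 1989. Learnability and the Vapnik–Chervonenkis dimension. J. ACM 36, 929–965.

Borodin, A., 1977. On relating time and space to size and depth. SIAM J. Comput. 6, 733–744.

Clarkson, K.L., 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42, 488–499.

Cohen, M.B., Cousins, B., Lee, Y.T., Yang, X., 2019. A near-optimal algorithm for approximating the John ellipsoid. Proc. COLT, 849–873.

Fedorov, V.V., 1972. Theory of Optimal Experiments. Academic Press.

Feige, U., Kilian, J., 1997. Making games short. Proc. STOC.

Harman, R., Pronzato, L., 2007. Improvements on removing non-optimal support points in $D$-optimum design algorithms. Statist. Probab. Lett. 77, 90–94.

Harman, R., Rosa, S., 2025. Removal of redundant candidate points for the exact D-optimal design problem. arXiv:2509.00719.

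Haussler, D., Welzl, E., 1987. $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom. 2, 127–151.

Khachiyan, L.G., 1996. Rounding of polytopes in the real number model of computation. Math. Oper. Res. 21, 307–320.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canad. J. Math. 12, 363–366.

Ladner, R.E., 1975. The circuit value problem is log space complete for P. SIGACT News 7, 18–20.

Li, X., Yu, J., Jiang, J., Gao, J., Han, A., 2026. Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082.

Makarychev, Y., Manoj, N.S., Ovsiankin, M., 2022. Streaming algorithms for ellipsoidal approximation of convex polytopes. arXiv:2206.07250.

Mao, X., Yang, G., Zhang, J., 2025. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. Proc. ITCS. arXiv:2411.10996.

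Nisan, N., Wigderson, A., 1993. Rounds in communication complexity revisited. SIAM J. Comput. 22, 211–219.

Pronzato, L., 2003. Removing non-optimal support points in $D$-optimum design algorithms. Statist. Probab. Lett. 63, 223–228.

Shen, A., 1992. IP = PSPACE: simplified proof. J. ACM 39, 878–880.

Titterington, D.M., 1975. Optimal design: some geometrical aspects of $D$-optimality. Biometrika 62, 313–320.

Woodruff, D.P., Yasuda, T., 2022. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790.

Woodruff, D.P., Yasuda, T., 2025. John ellipsoids via lazy updates. arXiv:2501.01801.
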